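# Dimension-free bounds on the attainable linear correlation between random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Puccetti's coefficient $\rho(X,Y)=\operatorname{tr}(\Sigma_{XY})/\operatorname{tr}((\Sigma_X\Sigma_Y)^{1/2})$ extends Pearson's correlation to random vectors. For given marginals, its attainable values form an interval around zero which can be arbitrarily short. We prove that this interval contains $[-3/5,3/5]$ whenever both marginals are log-concave. This holds in every dimension and for all covariance matrices with $\Sigma_X\Sigma_Y\neq0$, invertible or not. The constant $3/5$ cannot be replaced by a number larger than $\pi^2/6-1\simeq0.645$, and we show that the latter is the exact constant in dimension one.

For heavy-tailed convex distributions in the sense of Borell, with tail parameters $\nu_1,\nu_2>2$, we show that the worst-case maximal correlation equals $\sqrt{(1-2/\nu_1)(1-2/\nu_2)}$ up to a universal factor, in every dimension. We compute it exactly in dimension one when $\nu_1=\nu_2$.

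**MSC:** 62H20 (primary), 49Q22, 60E15.
**Keywords:** multivariate correlation, attainable correlations, log-concavity, convex measures, mass transportation.

## 1 Introduction and motivation

For square integrable $\mathbb R^d$-valued random vectors $X\sim F$ and $Y\sim G$ with invertible covariance matrices, Puccetti (2022) introduced the correlation coefficient

$$\rho(X,Y)=\frac{\operatorname{tr}(\Sigma_{XY})}{\operatorname{tr}\left((\Sigma_X\Sigma_Y)^{1/2}\right)}.\tag{1.1}$$

His main result (Theorem 2.1 there) is that $\rho$ shares the basic properties of Pearson's correlation. In particular, as the joint law varies with $F$ and $G$ fixed, $\rho$ ranges over an interval $[\rho_{\min},\rho_{\max}]\subset[-1,1]$ with

$$\rho_{\min}<0<\rho_{\max}.\tag{1.2}$$

Property (1.2) says nothing about the length of the interval. Lognormal marginals can make it as short as one likes, and then a correlation close to zero may describe the strongest possible dependence. For $d>1$, finding the endpoints means solving a mass transportation problem.

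In this paper we replace (1.2) by quantitative bounds, and the invertibility assumption by $\Sigma_X\Sigma_Y\ne0$. The following table summarizes the main cases. The classes $\mathcal C_\nu$, defined below, contain the Student and Pareto laws with tail index $\nu>2$, and $c_0>0$ is a universal constant.

| Marginals | $\rho_{\max}$ and $-\rho_{\min}$ are at least | No such bound can exceed |
|---|---|---|
| log-concave, any $d$ | $3/5$ | $\pi^2/6-1\simeq0.645$ |
| log-concave and centrally symmetric, any $d$ | $7/8$ | $3\sqrt6/8\simeq0.919$ |
| one log-concave, one Gaussian, any $d$ | $2/\sqrt5\simeq0.894$ | $\simeq0.903$ |
| $F\in\mathcal C_{\nu_1}$, $G\in\mathcal C_{\nu_2}$, any $d$ | $c_0\sqrt{(1-2/\nu_1)(1-2/\nu_2)}$ | $\sqrt{(1-2/\nu_1)(1-2/\nu_2)}$ |
| log-concave, $d=1$ | $\pi^2/6-1$ | $\pi^2/6-1$ |

### Existing bounds

The inequality $|\rho|\le1$ goes back to Dowson and Landau (1982) and Olkin and Pukelsheim (1982); see also Gelbrich (1990). On the line, attainable correlations have been computed for many parametric families. The value $\rho_{\min}=1-\pi^2/6$ for exponential marginals is classical; see Dukic and Marić (2010). We have not found in the literature that it is extremal among log-concave laws.

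In high dimensions, the closest results come from convex geometry and compare a log-concave $X$ having $\Sigma_X=I$ with a standard Gaussian $Z$.

- The Stein kernel estimate of Chen and Klartag (2026), combined with the transport inequality of Ledoux et al. (2015), gives $\rho_{\max}\ge1/2$ for this pair.
- The sharp entropy bound of OpenAI (2026), combined with the arithmetic-geometric mean inequality for the Jacobian of the optimal map, gives $\rho_{\max}\ge\sqrt{e/(2\pi)}\simeq0.658$.
- Brazitikos (2026) obtains, through a separation argument, one coupling with $\Sigma_{X-Z}\preceq CI$. The constant $C$ is unspecified, while the independent coupling has $C=2$.

The last result uses the recent solution of the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026; Song and Zhang, 2026). Some positive universal bound for log-concave marginals can presumably be extracted from that theorem. Our purpose in the log-concave case is to get close to the best constant, for arbitrary covariances and two non-Gaussian marginals. Our proofs use none of the theorems just listed.

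### A mass transportation approach

We pass from $X$ to $Y$ through Gaussian vectors, in three steps.

First, the optimal map from the standard Gaussian to a log-concave law carries at least $4/5$ of its total variance in its linear part. This comes from the twice differentiated Monge–Ampère equation, a method due to Caffarelli (2000). OpenAI (2026) combines that method with Hermite expansions. The estimate (2.6) below follows from the quadratic case of the multiplier computation in Section 2 of that paper, and we claim no novelty for it.

Second, we upgrade this statement about traces to one about matrices. To do so, we apply it at the point where the ray through the identity leaves the convex set of attainable cross-covariances. Kipp and Milman (2026) also use Gaussian transport, and use this convex set to select a linear position, in their proof of the slicing theorem.

Third, we glue two such couplings, which gives $4/5-1/5=3/5$.

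Heavy-tailed laws are treated as mixtures of log-concave laws whose covariances, with probability bounded away from zero, are small in at most one direction. The exact result on the line comes from a covariance inequality of Lupaş (1972).

### Summary and some caveats

Section 2 states the main theorem and proves its general and log-concave parts. Section 3 proves the parts on heavy tails and on the line. Section 4 discusses optimality.

The numerical bounds need a shape assumption, as the lognormal example shows. For $d>1$ we do not determine the best log-concave constant. The constant $c_0$ is not optimized.

### Notation and preliminaries

A random vector is *non degenerate* if it is not almost surely constant, and *isotropic* if it has mean zero and identity covariance. The standard Gaussian law on $\mathbb R^m$ is $\gamma_m$. A prime denotes transposition. We write $\|A\|_{\rm op}$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms, so that

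$$\|A\|_*=\max\{\operatorname{tr}(A'O):\|O\|_{\rm op}\le1\}.$$

For square integrable laws $F$ and $G$, possibly on spaces of different dimensions, let

$$K(F,G)=\{\Sigma_{XY}:X\sim F,\ Y\sim G\}.$$

This set is compact and convex, and it contains $0$. Replacing $X,Y$ by linear images $B_1X,B_2Y$ changes it to $B_1K(F,G)B_2'$. Indeed, any coupling of the images lifts to a coupling of $X$ and $Y$ by sampling from the conditional laws. A coupling is *optimal* if it maximizes the expected inner product.

For $2<\nu<\infty$, a law belongs to $\mathcal C_\nu$ if, on the affine hull of its support, it has a density $\Psi^{-(m+\nu)}$. Here $m$ is the dimension of the hull and $\Psi$ is convex with values in $(0,\infty]$. The class $\mathcal C_\infty$ of *log-concave* laws is defined in the same way, with densities $e^{-V}$ and $V$ convex. Point masses belong to every class. We put

$$\delta(\nu)=\sqrt{1-2/\nu},\qquad\delta(\infty)=1.$$

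We use the following standard facts.

**F1** (Borell, 1974, 1975). The class $\mathcal C_\nu$ is that of the $(-1/\nu)$-concave probability measures. It is closed under affine maps, it grows as $\nu$ decreases, and its members have finite second moments. If $F$ is the distribution function of a non degenerate member on the line, then $F^{-1/\nu}$ and $(1-F)^{-1/\nu}$ are convex in the interior of the support. For $\nu=\infty$ the same holds for $-\log F$ and $-\log(1-F)$. The class $\mathcal C_\infty$ is closed under convolution.

**F2** (Brenier, 1991). The optimal coupling of $Z\sim\gamma_m$ and a square integrable law on $\mathbb R^m$ is unique, and has the form $(\nabla\varphi(Z),Z)$ with $\varphi$ convex. Suppose the law has density $e^{-V}$, with $V$ smooth and $\alpha I\preceq D^2V\preceq\beta I$ for some $\alpha,\beta>0$. Then $\varphi$ is smooth (Cordero-Erausquin and Figalli, 2019), and $\beta^{-1/2}I\preceq D^2\varphi\preceq\alpha^{-1/2}I$ (Caffarelli, 2000).

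**F3.** Let $f=\sum_{k\ge0}f_k$ be the orthogonal Hermite expansion of $f\in L^2(\gamma_m)$, with $f_k$ of degree $k$. If $f$ is smooth and $\nabla f\in L^2(\gamma_m)$, then $(\partial_if)_{k-1}=\partial_if_k$ and $\int\|\nabla f_k\|^2d\gamma_m=k\int f_k^2\,d\gamma_m$. For $s\in[0,1]$, the Mehler operator $P_sf(x)=\mathbb Ef(sx+\sqrt{1-s^2}Z)$ multiplies $f_k$ by $s^k$.

**F4** (Lovász and Vempala, 2007, Lemma 5.5 and Theorem 5.14). An isotropic log-concave density on $\mathbb R$ is at most $1$. An isotropic log-concave density on $\mathbb R^2$ is at least $\eta$ on the centered disc of radius $1/9$, where $\eta>0$ is universal.

The next lemma is the probabilistic form of the inequality of Lupaş (1972).

**Lemma 1.1.** *Let $\xi$ be a random variable with values in an interval on which $f$ and $g$ are both convex or both concave. If $\xi,f(\xi),g(\xi)$ are square integrable, then*

$$\operatorname{var}(\xi)\operatorname{cov}(f(\xi),g(\xi))\ge\operatorname{cov}(\xi,f(\xi))\operatorname{cov}(\xi,g(\xi)).$$

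*The inequality is reversed if one function is convex and the other is concave.*

*Proof.* Take independent copies $\xi_1,\xi_2,\xi_3$ of $\xi$, and let $D_f$ be the determinant with rows $(1,\xi_i,f(\xi_i))$. By Andréief's identity, $\mathbb E[D_fD_g]/6$ is the determinant of $\mathbb E[(1,\xi,f(\xi))'(1,\xi,g(\xi))]$. This determinant is the left-hand side minus the right-hand side.

For convex $f$, the quantity $D_f$ is a nonnegative multiple of $\prod_{i<j}(\xi_j-\xi_i)$. Hence $D_fD_g\ge0$ when both functions are convex. The other cases follow by changing signs. □

## 2 Attainable correlations between random vectors

Let $X\sim F$ be non degenerate and square integrable, and let $m$ be the rank of $\Sigma_X$. We can write $X=\mathbb EX+B_XX^\circ$, where $B_X$ has $m$ linearly independent columns, $B_XB_X'=\Sigma_X$, and $X^\circ\sim F^\circ$ is isotropic in $\mathbb R^m$. The vector $X^\circ$ is an affine image of $X$ and is unique up to an orthogonal map. Define $B_Y$ and $Y^\circ\sim G^\circ$ in $\mathbb R^n$ in the same way.

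**Definition 2.1.** The *correlation radius* of $(F,G)$ and the *Gaussian radius* of $F$ are

$$\kappa(F,G)=\max\{t\ge0:\ R\in K(F^\circ,G^\circ)\text{ for all }R\in\mathbb R^{m\times n}\text{ with }\|R\|_{\rm op}\le t\},$$

$$r(F)=\max\{t\ge0:\ tI_m\in K(F^\circ,\gamma_m)\}.$$

Both radii are unchanged by invertible affine maps of either marginal. They are at most $1$, since a cross-covariance matrix of isotropic vectors has operator norm at most $1$. By separation of convex sets,

$$\kappa(F,G)=\min_{A\ne0}\frac{h(A)}{\|A\|_*},\qquad\text{where}\quad h(A)=\max_{C\in K(F^\circ,G^\circ)}\operatorname{tr}(A'C).\tag{2.1}$$

**Remark 2.1.** For possibly singular covariances, we read the denominator of (1.1) as the sum of the square roots of the eigenvalues of $\Sigma_X\Sigma_Y$. Put $A=B_X'B_Y$. The matrices $\Sigma_X\Sigma_Y$ and $AA'$ have the same nonzero eigenvalues, so the denominator is $\|A\|_*$. It is positive exactly when $\Sigma_X\Sigma_Y\ne0$, and then

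$$\rho(X,Y)=\frac{\operatorname{tr}(A'\Sigma_{X^\circ Y^\circ})}{\|A\|_*}.\tag{2.2}$$

**Theorem 2.1.** *Let $X\sim F$ and $Y\sim G$ be non degenerate, square integrable random vectors. If they have the same dimension and $\Sigma_X\Sigma_Y\neq0$, then*

$$[-\kappa(F,G),\kappa(F,G)]\subset[\rho_{\min},\rho_{\max}]\subset[-1,1].\tag{2.3}$$

*Whatever the dimensions and covariance matrices, the correlation radius satisfies the following bounds.*

*(a) With $a=r(F)$ and $b=r(G)$,*

$$\kappa(F,G)\ge\max_{0\le s\le1}\left\{sab-s^2\sqrt{(1-a^2)(1-b^2)}\right\}>0.$$

*(b) If $F$ and $G$ are log-concave, then $\kappa(F,G)\ge3/5$. If in addition both are centrally symmetric, then $\kappa(F,G)\ge7/8$. If $F$ is log-concave and $G$ is Gaussian, then $\kappa(F,G)\ge2/\sqrt5$.*

*(c) There is a universal constant $c_0>0$ such that, if $F\in\mathcal C_{\nu_1}$ and $G\in\mathcal C_{\nu_2}$ with $\nu_1,\nu_2\in(2,\infty]$, then*

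$$\kappa(F,G)\ge c_0\,\delta(\nu_1)\,\delta(\nu_2).$$

*(d) If $F,G\in\mathcal C_\nu$ are laws on the line and $\nu\in(2,\infty]$, then $\kappa(F,G)\ge\kappa_\nu$, where*

$$\kappa_\nu=\nu(\nu-2)\left(1-\frac{\Gamma(2-1/\nu)^2}{\Gamma(2-2/\nu)}\right)\ \text{ for }\nu<\infty,\qquad\kappa_\infty=\frac{\pi^2}6-1.$$

*For each $\nu$, some such pair has $\rho_{\max}=\kappa_\nu$.*

Part (b) rests on the following estimate.

**Proposition 2.2.** *Let $(X,Z)$ be the optimal coupling of a log-concave law on $\mathbb R^m$, possibly with singular covariance, and $\gamma_m$. Then*

$$\operatorname{tr}(\Sigma_X)\le\tfrac54\|\Sigma_{XZ}\|_F^2.$$

*If the law of $X$ is centrally symmetric, $5/4$ can be replaced by $16/15$.*

*Proof.* In the symmetric case we translate the center to the origin. Assume first that $X$ has a density $e^{-V}$ as in F2. Write $X=\nabla\varphi(Z)$, $J=D^2\varphi$ and $\gamma=\gamma_m$. Let $J^{ab}$ denote the entries of $J^{-1}$, and $\varphi_{ijk}$ the third derivatives of $\varphi$.

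*Step 1: the equation for $J$.* The change of variables formula gives

$$\log\det J=V(\nabla\varphi)-\|x\|^2/2+\text{const},$$

and therefore $\nabla\log\det J=J\nabla V(\nabla\varphi)-x$. Define

$$Lu=\sum_{a,b}J^{ab}\partial_{ab}u-\langle\nabla V(\nabla\varphi),\nabla u\rangle.$$

By symmetry of the third derivatives, $\sum_b\partial_bJ^{ab}=-(J^{-1}\nabla\log\det J)_a$. It follows that $\sum_b(\partial_b-x_b)J^{ab}=-(\partial_aV)(\nabla\varphi)$. Thus, for smooth $u$ and smooth compactly supported $v$,

$$\int v\,Lu\,d\gamma=-\int\langle J^{-1}\nabla u,\nabla v\rangle\,d\gamma.\tag{2.4}$$

Differentiating the change of variables formula a second time gives, entry by entry,

$$LJ=Q+J\,D^2V(\nabla\varphi)\,J-I,\qquad Q_{kl}=\operatorname{tr}(J^{-1}\partial_kJ\,J^{-1}\partial_lJ).\tag{2.5}$$

*Step 2: a bound on third derivatives.* Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$, $\chi=1$ on the centered ball of radius $N$, and $\|\nabla\chi\|\le1/N$. Multiply (2.5) by $\chi^2J^2$, take the trace and integrate using (2.4). The term containing $D^2V$ is nonnegative, so

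$$\int\chi^2\mathcal E\,d\gamma\le\int\|J\|_F^2\,d\gamma-2\int\chi\sum_{a,b}J^{ab}\,\partial_a\chi\,\operatorname{tr}(J^2\partial_bJ)\,d\gamma,$$

where

$$\mathcal E=\sum_{a,b}J^{ab}\operatorname{tr}\big(\partial_a(J^2)\,\partial_bJ\big)+\operatorname{tr}(J^2Q).$$

At a given point, choose orthonormal coordinates in which $J=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Then

$$\mathcal E=\sum_{i,j,k}\left(\frac{\lambda_i}{\lambda_k}+\frac{\lambda_j}{\lambda_k}+\frac{\lambda_k^2}{\lambda_i\lambda_j}\right)\varphi_{ijk}^2\ge3\sum_{i,j,k}\varphi_{ijk}^2,$$

because the three fractions have product one.

Put $w^2=\int\chi^2\sum\varphi_{ijk}^2\,d\gamma<\infty$. Since $J$ and $J^{-1}$ are bounded, the Cauchy–Schwarz inequality gives $3w^2\le\int\|J\|_F^2\,d\gamma+Cw/N$, with $C$ independent of $N$. Letting $N\to\infty$ and using Fatou's lemma, we get

$$3\int\sum_{i,j,k}\varphi_{ijk}^2\,d\gamma\le\int\|J\|_F^2\,d\gamma.\tag{2.6}$$

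*Step 3: Hermite expansion.* Let $e_k$ be the squared $L^2(\gamma)$ norm of the degree $k$ component of $\nabla\varphi$. Then $\operatorname{tr}(\Sigma_X)=\sum_{k\ge1}e_k$ and $e_1=\|\Sigma_{XZ}\|_F^2$. By F3, inequality (2.6) reads $3\sum k(k-1)e_k\le\sum ke_k$, that is,

$$\sum_{k\ge2}k(3k-4)\,e_k\le e_1.$$

Every coefficient on the left is at least $4$, which proves the first claim.

In the symmetric case, uniqueness of the optimal coupling makes $\nabla\varphi$ odd, so $e_2=0$. The remaining coefficients are at least $15$, which proves the second claim.

*Step 4: approximation.* For a general log-concave law, convolve with $\mathcal N(0,\varepsilon I)$, multiply the density by $e^{-\varepsilon\|x\|^2/2}$ and normalize. The resulting potential is smooth, with Hessian between $\varepsilon I$ and $(\varepsilon+1/\varepsilon)I$. Symmetry is preserved.

As $\varepsilon\to0$, these laws converge weakly to the law of $X$, together with their second moments. Their optimal couplings with $\gamma$ are therefore tight and have uniformly integrable squared norms. Along a subsequence they converge, with all second moments, to a coupling of the law of $X$ and $\gamma$. This limit is optimal, by continuity of the quadratic Wasserstein distance. By uniqueness it is the law of $(X,Z)$, and both inequalities pass to the limit. □

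*Proof of Theorem 2.1, inclusion (2.3) and parts (a), (b).* By (2.2) we have $|\rho|\le1$, $\rho_{\max}=h(A)/\|A\|_*$ and $\rho_{\min}=-h(-A)/\|A\|_*$, where $A=B_X'B_Y$. Thus (2.3) follows from (2.1). From now on we may assume that $X$ and $Y$ are isotropic in $\mathbb R^m$ and $\mathbb R^n$.

*Step 1: the Gaussian radius.* Choose a coupling $(X,Z)$ of $F$ and $\gamma_m$ with $\Sigma_{XZ}=aI$, where $a=r(F)$. By maximality of $a$, the matrix $aI$ is not an interior point of $K(F,\gamma_m)$. The supporting hyperplane theorem gives a matrix $M\ne0$ such that

$$\operatorname{tr}(MC)\le a\operatorname{tr}(M)\qquad\text{for all }C\in K(F,\gamma_m).$$

The cross-covariances attainable by the laws of $MX$ and $Z$ are exactly the matrices $MC$ with $C\in K(F,\gamma_m)$. Hence $(MX,Z)$ is an optimal coupling, with

$$\operatorname{tr}(\Sigma_{MX})=\|M\|_F^2,\qquad\Sigma_{(MX)Z}=aM.$$

If $a$ were $0$, the independent coupling would also be optimal. By F2, $MX$ would then be both a function of $Z$ and independent of $Z$, hence constant. This contradicts $M\ne0$, so $r(F)>0$.

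If $F$ is log-concave, so is the law of $MX$. Proposition 2.2 gives $\|M\|_F^2\le\frac54a^2\|M\|_F^2$, and the same with $16/15$ in the symmetric case. Therefore

$$r(F)^2\ge\tfrac45\ \text{ for log-concave }F,\qquad r(F)^2\ge\tfrac{15}{16}\ \text{ if }F\text{ is also symmetric}.\tag{2.7}$$

*Step 2: gluing.* Take couplings $(X,Z_1)$ and $(Y,Z_2)$ with standard Gaussian vectors such that $\Sigma_{XZ_1}=aI_m$ and $\Sigma_{YZ_2}=bI_n$. Define $f$ and $g$ by

$$\mathbb E[X\mid Z_1]=aZ_1+f(Z_1),\qquad\mathbb E[Y\mid Z_2]=bZ_2+g(Z_2).$$

Neither $f$ nor $g$ has a Hermite component of degree $0$ or $1$. Since $f(Z_1)$ is a conditional expectation of $X-aZ_1$, its covariance is at most $(1-a^2)I_m$. Likewise the covariance of $g(Z_2)$ is at most $(1-b^2)I_n$.

Fix $s\in[0,1]$ and $A\in\mathbb R^{m\times n}$. Choose $O$ with $\|O\|_{\rm op}\le1$ and $\operatorname{tr}(A'O)=\|A\|_*$. Let $(Z_1,Z_3)$ be jointly Gaussian with standard marginals and cross-covariance $O$. Let $Z_4\sim\gamma_n$ be independent of them, and realize $Z_2$ as $sZ_3+\sqrt{1-s^2}Z_4$.

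Given the Gaussian vectors, draw $X$ and $Y$ independently from their conditional laws given $Z_1$ and $Z_2$, respectively. This is a coupling of $F$ and $G$. Both $\mathbb E[Z_2\mid Z_1]$ and $\mathbb E[Z_1\mid Z_2]$ are linear, so the mixed terms vanish and

$$\Sigma_{XY}=sab\,O+D,\qquad D=\mathbb E[f(Z_1)g(Z_2)']=\mathbb E[f(Z_1)\,(P_sg)(Z_3)'].$$

For unit vectors $u,v$, F3 and the Cauchy–Schwarz inequality give $|u'Dv|\le s^2\sqrt{(1-a^2)(1-b^2)}$. Consequently

$$h(A)\ge\operatorname{tr}(A'\Sigma_{XY})\ge\left(sab-s^2\sqrt{(1-a^2)(1-b^2)}\right)\|A\|_*.$$

Since $ab>0$, the factor in parentheses is positive for small $s>0$. With (2.1), this proves (a).

For $s=1$ the factor is increasing in $a$ and $b$. By (2.7), it is at least $\frac45-\frac15=\frac35$ for log-concave marginals, and at least $\frac{15}{16}-\frac1{16}=\frac78$ for symmetric ones. If $G$ is Gaussian, then $b=1$ and the factor is $a\ge2/\sqrt5$. This proves (b). □

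Part (b) controls the whole cross-covariance matrix, and it gives a converse to the inequality $|\rho|\le1$.

**Corollary 2.3.** *Let $F$ and $G$ be non degenerate log-concave laws with covariance matrices $\Sigma_X$ and $\Sigma_Y$.*

1. *If $\begin{pmatrix}\Sigma_X&C\\C'&\Sigma_Y\end{pmatrix}$ is positive semidefinite, then some coupling of $F$ and $G$ has $\Sigma_{XY}=\frac35C$.*

2. *If both laws are on $\mathbb R^d$, then*
$$\tfrac35\operatorname{tr}\left((\Sigma_X\Sigma_Y)^{1/2}\right)\le\max_{X\sim F,\,Y\sim G}\operatorname{tr}(\Sigma_{XY})\le\operatorname{tr}\left((\Sigma_X\Sigma_Y)^{1/2}\right).$$

3. *If $F$ is isotropic on $\mathbb R^d$, then some coupling $(X,Z)$ of $F$ and $\gamma_d$ has $\Sigma_{X-Z}=(2-4/\sqrt5)I$. In particular, the quadratic Wasserstein distance satisfies $W_2^2(F,\gamma_d)<0.212\,d$.*

*Proof.* Standardizing a Gaussian pair with the block covariance in statement 1 shows that $C=B_XRB_Y'$ with $\|R\|_{\rm op}\le1$. By part (b), $\frac35R\in K(F^\circ,G^\circ)$, which proves statement 1. Statement 2 follows from (2.3) and (b) when $\Sigma_X\Sigma_Y\ne0$; otherwise all its terms vanish. For statement 3, use (b) to choose a coupling with $\Sigma_{XZ}=(2/\sqrt5)I$. □

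## 3 Heavy tails and the univariate case

### 3.1 Heavy-tailed marginals

We need two lemmas. The first is a routine bound on the density of a linear functional.

**Lemma 3.1.** *Let $2<\nu<\infty$, and let $\xi$ be a random variable with variance one and law in $\mathcal C_\nu$. Then its density is at most $24/\delta(\nu)$, and $\mathbb E|\xi|\ge\delta(\nu)/96$.*

*Proof.* Write the density as $p=\Psi^{-(1+\nu)}$, with $\Psi$ convex and lower semicontinuous. Integrability of $p$ forces $\Psi$ to tend to infinity at infinity and to have no zero, so $\Psi$ attains a positive minimum. The product $(\sup p)^2\operatorname{var}(\xi)$ is invariant under translation and scaling. To bound it, we may drop the normalization of the variance and assume instead that $\Psi(0)=\min\Psi=1$.

Since $p$ is monotone on each half-line, $p(\pm e)\le1/e$. Thus $\Psi(\pm e)\ge1+1/(1+\nu)$. By convexity, $\Psi(x)\ge1+|x|/(e(1+\nu))$ for $|x|\ge e$. Hence

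$$\operatorname{var}(\xi)\le e^2+2\int_0^\infty x^2\left(1+\frac x{e(1+\nu)}\right)^{-(1+\nu)}dx=e^2+\frac{4e^3(1+\nu)^3}{\nu(\nu-1)(\nu-2)}\le\frac{e^2+27e^3}{\delta(\nu)^2}.$$

As $e^2+27e^3<24^2$, the density bound follows. In the original normalization it gives $\mathbb P(|\xi|>t)\ge1-48t/\delta(\nu)$. Integrating over $0\le t\le\delta(\nu)/48$ proves the second claim. □

The second lemma uses the familiar device of lifting a convex measure to a log-concave measure in one more dimension.

**Lemma 3.2.** *There is a universal $c_1>0$ with the following property. Let $X$ be isotropic in $\mathbb R^m$ with law in $\mathcal C_\nu$, where $2<\nu<\infty$. Then $X$ can be coupled with a random variable $S$ so that:*

- *the conditional law of $X$ given $S$ has a log-concave density;*
- *with probability at least $c_1$, the conditional covariance matrix has at most one eigenvalue smaller than $c_1\delta(\nu)^2$, counted with multiplicity.*

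*Proof.* Let $\Psi^{-(m+\nu)}$ be the density of $X$. Give $(X,S)$ the density proportional to $s^{m+\nu-1}e^{-s\Psi(x)}$ on $\mathbb R^m\times(0,\infty)$. It has the required first marginal, and its conditional densities in $x$ are log-concave.

The pair $(SX,S)$ has density proportional to $s^{\nu-1}e^{-s\Psi(y/s)}$. This is log-concave, since $(y,s)\mapsto s\Psi(y/s)$ is convex. Rescale $S$ so that $\mathbb ES=1$, and set

$$x_0=\mathbb E[SX],\qquad U=S(X-x_0),\qquad\sigma^2=\operatorname{var}(S).$$

Then $(U,S)$ has a log-concave density and $\mathbb EU=0$. The subspace

$$H=\{\theta\in\mathbb R^m:\operatorname{cov}(\langle\theta,U\rangle,S)=0\}$$

has codimension at most one. If $H=\{0\}$, then $m=1$ and there is nothing more to prove.

Let $\theta\in H$ be a unit vector and put $\sigma_\theta^2=\operatorname{var}\langle\theta,U\rangle$. The pair $(\langle\theta,U\rangle/\sigma_\theta,(S-1)/\sigma)$ is isotropic and log-concave in $\mathbb R^2$. By F4, its density is at least $\eta$ on the disc of radius $1/9$, which contains $[-1/18,1/18]^2$. Since $S>0$, it follows that $\sigma\le9$. The interval $\Lambda=[1-\sigma/18,1+\sigma/18]$ does not depend on $\theta$, and it satisfies

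$$\Lambda\subset[1/2,3/2],\qquad\mathbb P(S\in\Lambda)\ge q:=\eta/81.$$

The density of $(S-1)/\sigma$ is at most $1$. So for $s\in\Lambda$, the conditional density of $\langle\theta,U\rangle/\sigma_\theta$ given $S=s$ is at least $\eta$ on $[-1/18,1/18]$. Therefore

$$\operatorname{var}(\langle\theta,X\rangle\mid S=s)=s^{-2}\operatorname{var}(\langle\theta,U\rangle\mid S=s)\ge\frac{4\eta}9\,\sigma_\theta^2\int_{-1/18}^{1/18}t^2\,dt.\tag{3.1}$$

It remains to bound $\sigma_\theta$ from below. By Chebyshev's inequality, with probability at least $q/2$ we have both $S\in\Lambda$ and $|\langle\theta,U\rangle|\le\sigma_\theta\sqrt{2/q}$. On this event, $|\langle\theta,X-x_0\rangle|\le2\sigma_\theta\sqrt{2/q}$. Lemma 3.1, applied to $\langle\theta,X\rangle$, yields

$$\frac q2\le\frac{24}{\delta(\nu)}\cdot4\sigma_\theta\sqrt{2/q}.$$

Thus the right-hand side of (3.1) is at least a universal positive multiple of $\delta(\nu)^2$.

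Using a countable dense set of directions, we obtain this bound for all unit $\theta\in H$ simultaneously, for almost every $s\in\Lambda$. The min–max principle completes the proof. □

*Proof of Theorem 2.1(c).* Since $\mathcal C_\infty\subset\mathcal C_4$ and $\delta(4)=1/\sqrt2$, it is enough to treat finite $\nu_1,\nu_2$. Assume that $X$ and $Y$ are isotropic, put $\delta_i=\delta(\nu_i)$, and fix $A\in\mathbb R^{m\times n}$. We bound $h(A)$ using two different couplings.

*First coupling.* Let $S_1$ and $S_2$ be the variables given by Lemma 3.2 for $X$ and $Y$, and take them independent. Given $(S_1,S_2)$, couple the two conditional laws so as to maximize the expectation of $X'AY$. This can be done measurably (Villani, 2009, Corollary 5.22, with cost $\|x-Ay\|^2$).

The two conditional means are independent and centered, so they contribute nothing to $\mathbb E[X'AY]$. Let $\Sigma_1,\Sigma_2$ be the conditional covariance matrices. Part (b), applied to the conditional laws, gives

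$$h(A)\ge\tfrac35\,\mathbb E\big\|\Sigma_1^{1/2}A\Sigma_2^{1/2}\big\|_*.$$

Let $\Pi_i$ be the spectral projection of $\Sigma_i$ onto the eigenvalues that are at least $c_1\delta_i^2$. Then

$$\big\|\Sigma_1^{1/2}A\Sigma_2^{1/2}\big\|_*\ge c_1\delta_1\delta_2\|\Pi_1A\Pi_2\|_*.$$

With probability at least $c_1^2$, both $I-\Pi_1$ and $I-\Pi_2$ have rank at most one. On that event,

$$A-\Pi_1A\Pi_2=(I-\Pi_1)A+\Pi_1A(I-\Pi_2)$$

has nuclear norm at most $2\|A\|_{\rm op}$. Since also $h(A)\ge0$, we obtain

$$h(A)\ge\tfrac35c_1^3\,\delta_1\delta_2\left(\|A\|_*-2\|A\|_{\rm op}\right).\tag{3.2}$$

*Second coupling.* Choose unit vectors $u,v$ with $u'Av=\|A\|_{\rm op}$. The compact convex set $\{\mathbb E[Xf(X)]:|f|\le1\}$ has support function $\theta\mapsto\mathbb E|\langle\theta,X\rangle|$. By Lemma 3.1, it contains the centered ball of radius $\delta_1/96$. The same argument applies to $Y$. Hence there are real functions $f,g$, bounded by one in absolute value, with

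$$\mathbb E[Xf(X)]=\frac{\delta_1}{96}u,\qquad\mathbb E[Yg(Y)]=\frac{\delta_2}{96}v.$$

The function $1+\frac14(f(x)-\mathbb Ef(X))(g(y)-\mathbb Eg(Y))$ is nonnegative, and it is the density of a coupling with respect to $F\otimes G$. That coupling has cross-covariance $\delta_1\delta_2uv'/192^2$. Thus

$$h(A)\ge192^{-2}\,\delta_1\delta_2\|A\|_{\rm op}.\tag{3.3}$$

Combining (3.2) and (3.3) gives

$$\delta_1\delta_2\|A\|_*\le\left(\frac5{3c_1^3}+2\cdot192^2\right)h(A),$$

and (c) follows from (2.1). □

### 3.2 The exact constant on the line

*Proof of Theorem 2.1(d).* On the line, $\rho$ is Pearson's correlation and $\kappa(F,G)=\min\{\rho_{\max},-\rho_{\min}\}$. Since $\mathcal C_\nu$ is closed under reflection, it suffices to bound $\rho_{\max}$.

Let $U$ be uniform on $(0,1)$, and put

$$X=F^{-1}(U),\qquad Y=G^{-1}(U),\qquad V_+=(1-U)^{-1/\nu},\qquad V_-=-U^{-1/\nu}.$$

For $\nu=\infty$, take $V_+=-\log(1-U)$ and $V_-=\log U$ instead. All four variables are square integrable, strictly increasing functions of $U$. Their mutual correlations are therefore positive.

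By F1, $V_+$ is an increasing convex function of $X$, and $V_-$ is an increasing concave function of $X$. The same holds with $Y$ in place of $X$. Lemma 1.1, with $\xi=X$ and with $\xi=Y$, gives

$$\rho(X,V_+)\rho(X,V_-)\ge\rho(V_+,V_-),\qquad\rho(Y,V_+)\rho(Y,V_-)\ge\rho(V_+,V_-).\tag{3.4}$$

Passing to inverse functions, $X$ and $Y$ are both concave functions of $V_+$ and both convex functions of $V_-$. Lemma 1.1, with $\xi=V_+$ and with $\xi=V_-$, gives

$$\rho(X,Y)\ge\rho(X,V_+)\rho(Y,V_+),\qquad\rho(X,Y)\ge\rho(X,V_-)\rho(Y,V_-).\tag{3.5}$$

Multiplying the two inequalities in (3.5) and using (3.4), we find $\rho(X,Y)\ge\rho(V_+,V_-)$. The laws of $V_+$ and $V_-$ belong to $\mathcal C_\nu$, and their comonotonic coupling is optimal. So the bound is attained by this pair.

It remains to compute its value. For $t=1/\nu\in(0,1/2)$,

$$\operatorname{var}(V_\pm)=\frac{t^2}{(1-2t)(1-t)^2},\qquad\operatorname{cov}(V_+,V_-)=\frac1{(1-t)^2}-\frac{\Gamma(1-t)^2}{\Gamma(2-2t)},$$

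which gives $\rho(V_+,V_-)=\kappa_\nu$. For $\nu=\infty$, both variances equal one and the covariance is

$$1-\int_0^1\log u\,\log(1-u)\,du=\frac{\pi^2}6-1.\qquad\square$$

## 4 Final discussion and open problems

Theorem 2.1 gives a range for $\rho$ that can be used without solving a transportation problem. For log-concave marginals, a positive observed correlation $\rho$ and its normalized version $\rho/\rho_{\max}$ differ by a factor of at most $5/3$, in any dimension.

### Optimality of the bounds

The following examples justify the last column of the table in the Introduction.

**Example 4.1.** Let each of $X$ and $Y$ have $d$ independent, identically distributed coordinates of variance one. Then $\rho(X,Y)$ is the average of the coordinatewise correlations, so $\rho_{\max}$ equals its univariate value.

- For exponential against reflected exponential coordinates, $\rho_{\max}=\pi^2/6-1$.
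- For uniform against Laplace coordinates, $\rho_{\max}=-\sqrt{3/2}\int_0^1u\log(1-u)\,du=3\sqrt6/8$.
- For exponential against Gaussian coordinates, $\rho_{\max}=-\int_0^1\Phi^{-1}(u)\log(1-u)\,du$, where $\Phi$ is the standard normal distribution function. Numerically, this is about $0.903$.

The three constants in part (b) are thus within about $7\%$, $5\%$ and $1\%$ of the best possible ones, in every dimension.

**Example 4.2.** For uniform $U$, let $\xi_\nu=(1-U)^{-1/\nu}-1$, and let $\xi_\infty$ be standard exponential. The variable $\xi_\nu$ is nonnegative, its law is in $\mathcal C_\nu$, and the ratio of its mean to its standard deviation is $\delta(\nu)$. Under any coupling of their laws,

$$\operatorname{cov}(\xi_{\nu_1},-\xi_{\nu_2})\le\mathbb E\xi_{\nu_1}\,\mathbb E\xi_{\nu_2}.$$

Place $\xi_{\nu_1}$ and $-\xi_{\nu_2}$ on the same coordinate axis of $\mathbb R^d$. The resulting laws have $\rho_{\max}\le\delta(\nu_1)\delta(\nu_2)$. Part (c) is therefore optimal up to the universal factor $c_0$, for all $d$, $\nu_1$ and $\nu_2$.

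### Open problems

For each $d\ge2$, the infimum of $\rho_{\max}$ over log-concave marginals lies in $[3/5,\ \pi^2/6-1]$. Part (d) suggests that it equals the right endpoint, but we have not proved this. Part (a) alone cannot settle the question: even the best conceivable bound on the Gaussian radius, about $0.903$, would give only about $0.63$.

It would also be of interest to know whether the constants $\kappa_\nu$ of part (d) remain valid in higher dimensions for finite $\nu$.
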